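# Exact optimization for Markov random fields with convex priors on long, unbounded and cyclic label sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishikawa showed that a first order Markov Random Field (MRF) with convex priors and $k$ ordered labels can be solved by a minimum cut, in a graph with $k$ vertices for each site. We show that the cost of exact optimization is governed by the scale $q$ at which the data terms become convex, rather than by $k$. Suppose that $h(x+q)-h(x)$ is nondecreasing in $x$ for every data term $h$. This holds for arbitrary data terms if $q=k-1$, and for sums of convex and $q$-periodic functions whatever $k$ is. For $n$ sites, $m$ edges, and integer terms bounded by $U$ and given by evaluation routines, we find a global minimum in deterministic time $((n+m)q)^{1+o(1)}\log^{O(1)}(kU)$. If, in addition, each data term fails to be convex only in $p$ known residue classes modulo $q$, time polynomial in $n$, $m$, $p$ and $\log(kU)$ suffices. The results extend to periodic data terms on all the integers, and to labels on a circle with prescribed winding numbers. When each site may have its own period, the problem is NP-hard.

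## 1 Introduction

Two classes of MRF with convex priors have long been solved exactly by network flows. In the first, the data terms are arbitrary. Ishikawa [14] reduces this problem to a minimum cut in a graph with $O(nk)$ vertices and $O(nk+mk^2)$ edges, where $n$, $m$ and $k$ count the sites, the neighboring pairs and the labels. In the second, the data terms are convex too. Ahuja, Hochbaum, and Orlin [1] solve this problem in time polynomial in $\log k$ (see also Kolmogorov and Shioura [15]). This paper treats the two classes as the ends of a scale indexed by an integer $q$. We give one method for the whole scale, with running time almost linear in $q$ and polylogarithmic in $k$.

Ishikawa's theorem has been developed in several ways. Schlesinger and Flach [19] extend it to submodular pair terms, and Ajanthan, Hartley, and Salzmann [3] reduce the memory to $O(mk)$. The flow algorithms of Chen et al. [7] and van den Brand et al. [6] find the cut in time almost linear in the size of the graph. All these methods still list every label at every site. That is costly for a problem such as phase estimation, where the likelihood is periodic and the unknown ranges over many periods. There, Ferraioli et al. [12] use Ishikawa's graph on the whole range, while Bioucas-Dias and Valadão [5] fix the measured phase and optimize only over multiples of the period. For labels on a circle, Cremers and Strekalovskiy [9] use a convex relaxation. With $q$-periodic data terms and a symmetric prior on the integers, a range of $k=nq$ labels suffices, and Ishikawa's graph then has up to order $mn^2q^2$ edges. Our graphs have $(n+m)q$ edges, up to a logarithmic factor.

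Several ingredients come from earlier work. We encode a label by rounded quotients. Conforti, Di Summa, Eisenbrand, and Wolsey [8] use this encoding for linear mixed-integer programs with difference constraints, and theirs is the closest construction we know. The scheme of approximating each residual term by a graph, solving a flow problem, and repeating is that of Axiotis et al. [4] for sums of submodular set functions, which builds on Devanur et al. [11]. Our splitting of a prior is related to the decomposition of Monge matrices by Rudolf and Woeginger [18], and our staircases to the shallow cuttings of Matoušek [16]. Minimizing out a convex part to leave a submodular function is the approach of Han, Gómez, and Pang [13] to MRFs with indicator variables. The main step added here is a sparse approximation of a prior that is valid on all periods at once.

Section 2 defines the class of problems. Section 3 develops the method, states the theorem, and applies it to unbounded and cyclic label sets.

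## 2 Markov Random Fields

Let $G=(V,A)$ be a graph with $n$ vertices, called sites, and $m$ edges, each given an arbitrary direction. Let $L=\{0,\dots,k-1\}$ with $k\ge2$. The energy of a configuration $X\in L^V$ is

$$E(X)=\sum_{(u,v)\in A}g_{uv}(X_u-X_v)+\sum_{v\in V}h_v(X_v).\tag{1}$$

Each prior $g_{uv}$ is convex on a given nonempty interval of integers within $[-(k-1),k-1]$, and is $+\infty$ elsewhere. This includes the priors $\alpha_{uv}g$ of [14]. The data terms $h_v$ are finite on $L$.

We assume that some configuration has finite energy, and that all finite values of $g_{uv}$ and $h_v$ are integers of absolute value at most $U$, where $U\ge1$. The functions are given by routines that evaluate them, and one evaluation counts as one step. The number $k$ is written in binary.

**Definition.** *Let $1\le q\le k$. A function $h$ on $L$ is $q$-convex if $h(x+q)-h(x)$ is nondecreasing in $x$ wherever it is defined.*

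With $\Delta h(x)=h(x)-h(x-1)$, the condition reads $\Delta h(x+q)\ge\Delta h(x)$. It is preserved by sums. Some examples follow.

- The $1$-convex functions are the convex ones.
- Every function on $L$ is $(k-1)$-convex. This is the setting of [14].
- A convex function plus an arbitrary function of period $q$ is $q$-convex. It can have a number of local minima proportional to $k$.
- A function with second differences at least $a>0$, plus any function with first differences in $[-b,b]$, is $q$-convex for $q\ge 2b/a$.

We consider energies (1) whose data terms are $q$-convex for one given $q$.

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $F$ is *submodular* if $F(\xi)+F(\eta)\ge F(\xi\vee\eta)+F(\xi\wedge\eta)$ for all $\xi,\eta$. For convex $g$, the function $g(x-y)$ is submodular on $\mathbb Z^2$. Indeed, if $x<x'$ and $y<y'$, then $x-y$ and $x'-y'$ lie between $x-y'$ and $x'-y$, and the two pairs have the same sum.

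## 3 Solving MRF by Minimum-Cost Flow

### 3.1 Circulations and Potentials

Consider a directed graph, with loops and parallel edges allowed, in which each edge $e$ has an integer capacity $c_e\ge0$ and an integer length $d_e$. A *potential* $Y$ assigns an integer to each vertex. For an edge $e$ from $w$ to $w'$, put

$$z_e(Y)=Y_w-Y_{w'}-d_e .$$

The *cost* of the edge is $c_e\max(z_e(Y),0)$. When the lengths are zero and $Y$ takes the values 0 and 1, the total cost is the cost of a cut.

A *circulation* is a vector $f$ with $0\le f_e\le c_e$ whose inflow equals its outflow at every vertex. Minimum-cost flow duality [2] states that

$$\mu:=\min_Y\sum_e c_e\max(z_e(Y),0)=\max_f\Big(-\sum_e d_ef_e\Big),$$

and that both optima are attained at integer points. By flow conservation, an optimal $f$ satisfies

$$\sum_e f_ez_e(Y)=\mu\quad\text{for every }Y.\tag{2}$$

The deterministic algorithm of [6] finds an exact minimum-cost flow on $m'$ edges, with integer capacities and demands bounded by $C$ and integer lengths bounded by $D$, in time $(m')^{1+o(1)}\log C\log D$. An optimal potential is obtained from the shortest path distances in the residual graph, measured from an added root. These take one more flow computation: send one unit from the root to each vertex at minimum cost, and add up lengths along edges that carry flow.

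### 3.2 The Graph

For integers $i$ and $x$, define

$$N_i(x)=\Big\lfloor\frac{x-i}{q}\Big\rfloor+1 .$$

This is nondecreasing in $x$, and

$$N_i(x+q)=N_i(x)+1,\qquad N_{i+q}(x)=N_i(x)-1.\tag{3}$$

For $1\le i\le q$ and $x\ge0$, it counts the integers in $\{1,\dots,x\}$ that are congruent to $i$ modulo $q$.

Our graphs have a column of vertices $(v,1),\dots,(v,q)$ over each site $v$, and one ground vertex $o$. Costs depend only on differences of potentials, so we take $Y_o=0$.

> **Convention.** A vector $X\in\mathbb Z^V$ is represented by the potential $Y_{v,i}=N_i(X_v)$. A potential of this form is called *valid*.

For $q=k-1$ and $X\in L^V$, the potential $Y_{v,i}$ is 1 if $X_v\ge i$ and 0 otherwise, which is the cut used in [14]. For smaller $q$, each vertex stands for a whole residue class of Ishikawa's vertices.

### 3.3 Constraint and Data Terms

A *simple term* is a function $\psi(Y_w-Y_{w'}-d)$, where $\psi$ is integer-valued and convex on a bounded interval of integers, and $+\infty$ elsewhere.

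Write $Y_{v,q+1}$ for $Y_{v,1}-1$. If $x=aq+r$ with $0\le r<q$, the sequence $N_1(x),\dots,N_q(x)$ consists of $r$ entries $a+1$ followed by $q-r$ entries $a$. Hence $Y$ is valid exactly when

$$Y_{v,i}-Y_{v,i+1}\in\{0,1\}\qquad(v\in V,\ 1\le i\le q),\tag{4}$$

and then $X_v=\sum_{i=1}^qY_{v,i}$. For a valid potential, the difference in (4) is 1 exactly when $X_v\equiv i\pmod q$. We impose each condition (4) by a simple term with values $0$ and $+\infty$, called a *constraint term*.

**Proposition 1.** *An integer-valued function $h$ on $L$ is a constant plus a sum of simple terms on one column and $o$ if and only if it is $q$-convex.*

*Proof.* For $1\le i\le q$, put

$$h^i(y)=\sum_{s=0}^{y-1}\Delta h(i+sq)\qquad(0\le y\le N_i(k-1)),$$

and $h^i(y)=+\infty$ for other $y$. Grouping the increments of $h$ by residue gives

$$h(x)=h(0)+\sum_{i=1}^q h^i(N_i(x))\qquad(x\in L).\tag{5}$$

If $h$ is $q$-convex, the increments of each $h^i$ are nondecreasing, so these are simple terms.

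Conversely, a function of $N_i(x)-N_j(x)$ has period $q$ by (3). For convex $\psi$, the difference $\psi(N_i(x)+1)-\psi(N_i(x))$ is nondecreasing in $x$. So both kinds of simple term are $q$-convex functions of $x$. □

The right side of (5) is infinite for $x\notin L$, because $\sum_iN_i(x)=x$. A value of $h^i$ may be a very long sum, but the method will use only its increments, each of which takes two evaluations of $h$.

Up to a constant, the energy is now a sum of $M=m+2nq$ terms: $m$ priors, $nq$ constraint terms, and $nq$ terms $h_v^i$. Let $J$ be the least positive integer with $2^J>34(J+1)UM^2k^2$, so that $J=O(\log((n+m)kU))$. Put

$$\kappa=8(J+1),\qquad \Lambda=17(J+1)Mk .$$

We multiply every term by $\Lambda$, to leave room for rounding.

**Definition.** *Let $F$ be a term with minimum $0$. A set of edges models $F$ if its total cost $H$, as a function of the arguments of $F$, satisfies*

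$$H\le F\ \text{ everywhere},\qquad F\le\kappa(H+k)\ \text{ wherever }H<2^J.\tag{6}$$

A simple term $\psi(z)$ with minimum $0$ is modeled by $O(J)$ edges, as follows. Moving away from a minimizer in either direction, the increments of $\psi$ are nonnegative and nondecreasing. We take them to be infinite beyond the domain. Round each down to the nearest of $0,1,2,4,\dots,2^J$, and let $H$ be the function that has these increments and vanishes at the minimizer.

Then $H$ is a sum of at most $2(J+1)$ functions $c\max(\pm(z-z'),0)$, each the cost of one edge. Clearly $H\le\psi$. Where $H<2^J$, no increment used has been rounded by more than a factor of two, so $\psi\le2H$. The minimizer and the breakpoints $z'$ are found by binary search on the increments, in $O(J^2)$ steps.

### 3.4 Penalty Edges

The method will subtract linear functions of the potential from the priors. Accordingly, a *pair term* on $(u,v)$ is a function of $(x,y)=(X_u,X_v)\in\mathbb Z^2$ of the form

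$$F(x,y)=\Lambda g_{uv}(x-y)-\sum_{i=1}^q\alpha_iN_i(x)-\sum_{i=1}^q\beta_iN_i(y)-\text{const},$$

with integer coefficients satisfying $\sum_i\alpha_i+\sum_i\beta_i=0$. It is submodular, it satisfies $F(x+q,y+q)=F(x,y)$, and it is infinite when $|x-y|\ge k$. In particular, it attains its minimum. Using prefix sums of the coefficients, it can be evaluated in $O(1)$ steps.

Suppose that $\min F=0$. We first remove the row and column minima:

$$\rho(x)=\min_yF(x,y),\qquad\sigma(y)=\min_x\,\big(F(x,y)-\rho(x)\big),$$

$$F^\circ(x,y)=F(x,y)-\rho(x)-\sigma(y).$$

The functions $\rho$ and $\sigma$ are finite, nonnegative and $q$-periodic. The function $F^\circ$ is nonnegative and submodular, and it has a zero in every column. Let $\zeta(x)$ be the least minimizer of $F(x,\cdot)$. Then $\sigma(\zeta(x))=0$, so $F^\circ$ also has the zero $(x,\zeta(x))$ in every row.

These functions can be tabulated in $O(qJ)$ steps. On each residue class of $y$ the function $F(0,y)$ is convex, so $q$ binary searches give $\zeta(0)$. We have $\zeta(x+q)=\zeta(x)+q$. Moreover $\zeta$ is nondecreasing: if $x<x'$ and $\zeta(x')<\zeta(x)$, submodularity would make $\zeta(x')$ a minimizer in row $x$. Thus $\zeta(1),\dots,\zeta(q-1)$ lie between $\zeta(0)$ and $\zeta(0)+q$. Scanning the middle row and recursing on the two halves finds them in $O(q\log q)$ steps. The columns of $F-\rho$ are treated in the same way.

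Next, define

$$W(x,y)=\min_{x'\ge x,\ y'\le y}F^\circ(x',y'),\qquad W'(x,y)=\min_{x'\le x,\ y'\ge y}F^\circ(x',y').$$

**Proposition 2.** *The function $W$ is submodular, nondecreasing in $x$, nonincreasing in $y$, and invariant under the shift by $(q,q)$. It equals $F^\circ(x,y)$ for $y\le\zeta(x)$, and $0$ for $y\ge\zeta(x)$. Moreover, $F^\circ=W+W'$.*

*Proof.* Monotonicity, invariance, and the value for $y\ge\zeta(x)$ follow from the definition. Given minimizers for two arguments of $W$, their join and meet are feasible for the join and meet of those arguments. This proves submodularity.

Since $F^\circ$ is nonnegative and submodular, taking the join or meet of a point with a zero of $F^\circ$ never increases its value. Let $y\le\zeta(x)$. The meet of $(x,\zeta(x))$ with a zero in column $y$ is a zero $(x_0,y)$ with $x_0\le x$. For any $x'\ge x$ and $y'\le y$,

$$\big((x',y')\vee(x_0,y)\big)\wedge(x,\zeta(x))=(x,y).$$

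So $F^\circ(x,y)\le F^\circ(x',y')$, that is, $W(x,y)=F^\circ(x,y)$.

Reversing the order in both coordinates shows that $W'$ equals $F^\circ$ for $y\ge\zeta(x)$ and $0$ for $y\le\zeta(x)$. Hence $F^\circ=W+W'$. □

Thus $W$ and $W'$ can also be evaluated in $O(1)$ steps. We now show that $q$ edges capture one level of $W$ on all periods.

**Proposition 3.** *For each $\tau>0$, one can find in $O(qJ)$ steps an integer $\omega$ with $1\le\omega\le2k$ and at most $q$ edges from the column over $u$ to the column over $v$, of capacity one and length $O(k)$, whose total cost $S(x,y)$ satisfies*

$$\tau S\le\omega W\ \text{ everywhere},\qquad S\ge\omega\ \text{ wherever }W\ge2\tau .$$

*Proof.* For an integer $a$, define

$$b(a)=\max\{y:W(a,y)\ge\tau\},\qquad a^+=\min\{x:W(x,b(a)+1)\ge2\tau\}.$$

We have $W(x,y)=\infty$ for $x-y\ge k$, and $W(a,\zeta(a))=0$ with $\zeta(a)<a+k$. Therefore

$$a-k\le b(a)<a+k-1,\qquad a<a^+<a+2k,$$

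and both numbers are found by binary search. The map $b$ is nondecreasing, and both maps commute with adding $q$.

Iterate $a\mapsto a^+$ until a residue modulo $q$ repeats. The part between the two occurrences has $T\le q$ steps and advances by $\omega q$, where $1\le\omega\le2k$. Repeating this part in both directions gives a sequence $(a_t)_{t\in\mathbb Z}$ with

$$a_{t+1}=a_t^+,\qquad a_{t+T}=a_t+\omega q.$$

Put $b_t=b(a_t)$, and let $C(x,y)$ be the number of $t$ with $a_t\le x$ and $y\le b_t$.

Suppose that $W(x,y)\ge2\tau$, and choose $t$ with $a_t\le x<a_{t+1}$. Then $W(x,b_t+1)<2\tau$, so $y\le b_t$. Hence $C(x,y)\ge1$.

Next we show that $\tau C\le W$. The indices counted by $C(x,y)$, if there are any, form a finite interval $r\le t\le r'$. For $t\ge r$, submodularity gives

$$W(a_{t+1},b_r)+W(a_t,b_t+1)\ \ge\ W(a_t,b_r)+W(a_{t+1},b_t+1).$$

The second term on the left is less than $\tau$, and the second term on the right is at least $2\tau$. So $W(a_{t+1},b_r)\ge W(a_t,b_r)+\tau$. Starting from $W(a_r,b_r)\ge\tau$, we obtain

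$$W(x,y)\ge W(a_{r'},b_r)\ge(r'-r+1)\tau=\tau C(x,y).$$

Finally, put

$$S(x,y)=\sum_{s=0}^{\omega-1}C(x-sq,y-sq).$$

Since $W$ is invariant under these shifts, $S$ satisfies both required inequalities. Using $a_{t+T}=a_t+\omega q$ and $b_{t+T}=b_t+\omega q$, we can regroup the sum as

$$S(x,y)=\sum_{t=1}^T\#\{s\in\mathbb Z: a_t+sq\le x,\ y\le b_t+sq\}=\sum_{t=1}^T\max\big(N_{a_t}(x)-N_{b_t+1}(y),\,0\big).$$

Reducing the indices to $\{1,\dots,q\}$ by (3) turns each summand into the cost of one edge. Its length is $O(k)$ in absolute value, since $|a_t-b_t|\le k$. □

**Proposition 4.** *A pair term with minimum $0$ is modeled by $O(qJ)$ edges on its two columns, with capacities at most $2^{J+1}k$ and lengths $O(k)$. They can be found in $O(qJ^2)$ steps.*

*Proof.* We treat the four parts of $F=\rho+\sigma+W+W'$ separately.

For $\ell=0,\dots,J$, apply Proposition 3 with $\tau_\ell=(J+1)2^{\ell+1}k$. Let $\omega_\ell$ be the resulting integer, and give the edges the capacity $\lfloor2^{\ell+1}k/\omega_\ell\rfloor$. As $\omega_\ell\le2k$, this capacity is at least $2^\ell k/\omega_\ell$. So the edges of level $\ell$ cost at most $W/(J+1)$ everywhere, and at least $2^\ell k$ wherever $W\ge2\tau_\ell$.

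The total cost $H_W$ of all levels is therefore at most $W$. At a point where $H_W<2^J$, let $\ell$ be the least level with $2^\ell k>H_W$. Then $W<2\tau_\ell=\kappa2^{\ell-1}k$. Either $\ell=0$ or $2^{\ell-1}k\le H_W$, so in both cases

$$W\le\kappa(H_W+k/2).$$

Exchanging $x$ and $y$ gives the same for $W'$.

For $\rho$, take for each $i=1,\dots,q$ an edge with $z_e=Y_{u,i}-Y_{u,i+1}$ and capacity $\min(\rho(i),2^J)$. By the remark after (4), these edges cost $\min(\rho(x),2^J)$ in total. Do the same for $\sigma$ on the column over $v$. Adding the four parts gives (6). □

### 3.5 The Iteration

We maintain $M$ simple and pair terms, each with minimum $0$. Their sum $R$ equals $\Lambda E$ minus a constant on valid potentials, where we set $E=+\infty$ outside $L^V$. Initially they are the scaled terms of Section 3.3, each minus its minimum. For a simple term this normalization is needed only in the analysis, since the method uses only increments. One round is as follows.

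1. Model every term, and let $\mathcal G$ be the graph formed by all the edges. Compute an optimal potential $Y$, its cost $\mu$, and an optimal integer circulation $f$.
2. If $\mu\le Mk$, output the configuration represented by $Y$ and stop.
3. Otherwise, subtract from each term the function $\sum_ef_ez_e$, summed over the edges that model it. Then subtract from each term its minimum.

**Proposition 5.** *The method stops after $O(J^2)$ rounds and outputs a global minimum of $E$.*

*Proof.* Step 3 changes a simple term by an affine function of its argument, and a pair term by a constant and multiples of differences of potentials on its two columns. So each term keeps its type. The function subtracted from a term $F$ is at most $H\le F$, so the result is nonnegative, and the minimum subtracted afterwards is nonnegative too. By (2), the functions subtracted add up to the constant $\mu$. Thus Step 3 lowers $R$ by a constant that is at least $\mu$.

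Let $\gamma\ge0$ be the minimum of $R$ over valid potentials. Initially each term is at most $2Uk\Lambda$ where it is finite, so

$$\gamma\le2Uk\Lambda M<2^J .$$

This bound persists, because $\gamma$ only decreases.

In any round, the first inequality of (6) gives $\mu\le\gamma<2^J$. Hence the model of every term costs less than $2^J$ at the optimal potential $Y$. The second inequality of (6), applied to the constraint terms, shows that $Y$ is valid. Applied to all terms, it gives

$$\gamma\le R(Y)\le\kappa(\mu+Mk).\tag{7}$$

If $\mu\le Mk$, then $R(Y)-\gamma\le2\kappa Mk<\Lambda$. Finite values of $R$ differ by multiples of $\Lambda$, so $Y$ represents a global minimum.

If $\mu>Mk$, then $\gamma>1$, and (7) gives $\mu\ge\gamma/(2\kappa)$. The round therefore multiplies $\gamma$ by at most $1-1/(2\kappa)$. This can happen only $O(\kappa J)=O(J^2)$ times. □

Each graph $\mathcal G$ has $nq+1$ vertices and $O((n+m)qJ)$ edges, and is built in $O((n+m)qJ^2)$ steps. In one round, a linear coefficient of a term changes by at most the sum of the capacities. Since the bounds on capacities and lengths are the same in every round, all numbers have $O(J)$ bits throughout.

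### 3.6 Long Periods

The period itself may be very large, as when an angle is recorded to many bits. Suppose that for each site we are given a set $I_v\subseteq\{1,\dots,q\}$ of at most $p$ residues, which contains the residue of every $x$ with

$$h_v(x+1)-2h_v(x)+h_v(x-1)<0 .$$

For example, the squared circular distance $\min_{j\in\mathbb Z}(x-\theta-jq)^2$ from an integer $\theta$ has $p\le2$ for every $q$. In this situation we keep only the vertices $(v,i)$ with $i\in I_v$.

First make each prior finite, by continuing it outside its interval with outward slope $2U(n+m)+1$. This preserves convexity and the set of optimal configurations. Define

$$\Psi(y)=\min\{E(X):X\in L^V,\ N_i(X_v)=y_{v,i}\text{ for all }v\in V,\ i\in I_v\}.$$

If $I_v=\{i_1<\dots<i_r\}$, the values that the variables at $v$ can take are described by

$$y_{v,i_1}\ge\dots\ge y_{v,i_r}\ge y_{v,i_1}-1,\qquad 0\le y_{v,i}\le N_i(k-1).$$

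These inequalities therefore describe the domain of $\Psi$, which contains $0$. Fixing $y$ confines each $X_v$ to an interval with no interior point congruent to a member of $I_v$. On that interval $h_v$ is convex. So $\Psi(y)$, and a configuration attaining it, can be computed in time polynomial in $n$, $m$ and $\log(kU)$ by the algorithm of [1] for convex data terms and convex priors.

A function $\Psi$ on an integer lattice is called *$L^\natural$-convex* if, for all $y,y'$ and all integers $\lambda\ge0$,

$$\Psi(y)+\Psi(y')\ge\Psi((y-\lambda)\vee y')+\Psi(y\wedge(y'+\lambda)),\tag{8}$$

where a scalar is added to every coordinate. Suppose that such a function is integer-valued and has a bounded domain, described explicitly by bounds and difference constraints. Then the scaling algorithm in [17, Section 10.3] minimizes it with a number of evaluations and operations polynomial in the dimension and the logarithm of the diameter of the domain.

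**Proposition 6.** *The function $\Psi$ is $L^\natural$-convex.*

*Proof.* For $X,X'\in L^V$, put $Z=(X-\lambda q)\vee X'$ and $Z'=X\wedge(X'+\lambda q)$. Both lie in $L^V$. We claim that

$$E(X)+E(X')\ge E(Z)+E(Z').$$

For the priors, apply submodularity to $X-\lambda q$ and $X'$, and use invariance under a common shift of all labels.

For a data term $h_v$, write $x=X_v$ and $x'=X'_v$. If $x-\lambda q\le x'$, the two labels are merely exchanged. Otherwise the claim is

$$h_v(x)-h_v(x-\lambda q)\ge h_v(x'+\lambda q)-h_v(x').$$

This holds because $h_v(t+\lambda q)-h_v(t)$ is a sum of $\lambda$ nondecreasing functions of $t$.

Now let $X$ and $X'$ attain $\Psi(y)$ and $\Psi(y')$. By (3) and the monotonicity of $N_i$, the configurations $Z$ and $Z'$ are feasible for the two terms on the right of (8). □

The function $\Psi$ has at most $np$ variables, each with a range of at most $k$ values. It can therefore be minimized in time polynomial in $n$, $m$, $p$ and $\log(kU)$.

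### 3.7 The Common Period

Both methods use the same $q$ at every site. The Chinese remainder encoding of Stockmeyer and Meyer [20] shows that short periods alone are not enough.

**Proposition 7.** *If each data term is periodic with its own period and is given by a table of one period, then minimizing (1) is NP-hard, even when $G$ is a path and every prior is $|x|$.*

*Proof.* Given a 3-CNF formula, assign the $j$th prime $\pi_j$ to the $j$th variable, and let $k=\prod_j\pi_j$. A label $x$ makes that variable true when $\pi_j$ divides $x$. Every truth assignment arises in this way. Take one site for each clause, with data term $0$ if the label satisfies the clause and $1$ otherwise. Its period is a product of at most three of the primes, so its table has polynomial size. The energy is zero exactly when all labels are equal and satisfy the formula. □

Sections 3.1 to 3.7 together establish the following.

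**Theorem.** *Consider the energy (1) on $n$ sites, $m$ edges and $k$ labels, with convex priors and with data terms that are $q$-convex for a given common $q$. Assume that the terms are given by evaluation routines, that their finite values are integers bounded by $U$, and that some configuration has finite energy.*

*(a) A global minimum can be found by $O(J^2)$ minimum-cost flow computations on graphs with $O(nq)$ vertices and $O((n+m)qJ)$ edges, where $J=O(\log((n+m)kU))$. The method is deterministic, and its total time is*

$$((n+m)q)^{1+o(1)}\log^{O(1)}(kU).$$

*(b) If each data term has negative second differences only in at most $p$ given residue classes modulo $q$, a global minimum can be found in time polynomial in $n$, $m$, $p$ and $\log(kU)$.*

*Furthermore, a data term can be expressed by simple terms on its column and the ground vertex exactly when it is $q$-convex. If the sites may have different periods, given by tables, the problem is NP-hard.*

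When $k=q+1$ the data terms are arbitrary, and any method must read $\Omega(nq)$ of their values. So on graphs of bounded degree, the dependence of (a) on $n$ and $q$ is optimal up to the $o(1)$ in the exponent.

### 3.8 Unbounded and Cyclic Labels

**Corollary 1.** *Let the label set be $\mathbb Z$, and let all terms be integer-valued. Suppose that the data terms have period $q$, and that each prior is convex on $\mathbb Z$ with a minimizer in $[-\Theta,\Theta]$, for a given integer $\Theta\ge1$. Then a global minimum exists, and it can be found within the bounds of the Theorem with $k=n(q+\Theta)$, where $U$ bounds the terms on that range of labels.*

*Proof.* Sort the labels of a configuration. If two consecutive ones differ by at least $q+\Theta$, lower all labels above the gap by $q$. The data terms are unchanged. Each difference across the gap moves toward a minimizer of its prior without passing it, so the energy does not increase. Repeat until no such gap remains. Then shift all labels by a multiple of $q$ so that the least lies in $[0,q)$. All labels now lie in $[0,k)$. □

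Now let the labels be the residues modulo $q$, as for hue, orientation or phase. For a configuration $X$, let $d_{uv}(X)$ be the representative of $X_u-X_v$ in $(-q/2,q/2]$. The energy is

$$E(X)=\sum_{(u,v)\in A}g_{uv}(d_{uv}(X))+\sum_{v\in V}h_v(X_v).\tag{9}$$

Here the data terms are arbitrary, and each prior is convex on a subinterval of $(-q/2,q/2]$ and infinite elsewhere. Finite values are again integers bounded by $U$. The signed sum of the $d_{uv}(X)$ around a cycle of $G$ is a multiple of $q$. The quotient is the *winding number* of $X$ on that cycle.

**Corollary 2.** *On any graph, the energy (9) can be minimized among all configurations with the same winding numbers as a given configuration $X^0$, provided one of them has finite energy. The bounds of the Theorem apply with $k=nq$. In particular, the time is $((n+m)q)^{1+o(1)}\log^{O(1)}(2U)$.*

*Suppose further that the priors are infinite outside $[-\delta,\delta]$, and that cycles of length at most $\ell$ span the rational cycle space of $G$, where $\ell\delta<q$. Then the choice $X^0=0$ gives a global minimum of (9). On a rectangular grid, the condition is $\delta<q/4$.*

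*Proof.* If $X$ has the same winding numbers as $X^0$, then $d(X)-d(X^0)$ sums to zero around every cycle. So there is $w\in\mathbb Z^V$ with

$$d_{uv}(X)=d_{uv}(X^0)+w_u-w_v .\tag{10}$$

By adding a constant to $w$ on each connected component, we may take $X\equiv X^0+w\pmod q$. Conversely, let $w$ be any integer vector for which the right side of (10) lies in $(-q/2,q/2]$ on every edge. Then $X=X^0+w \bmod q$ satisfies (10), and so has the same winding numbers as $X^0$.

As a function of $w$, the energy has the convex priors $g_{uv}(d_{uv}(X^0)+w_u-w_v)$ and $q$-periodic data terms. Finite energy forces $|w_u-w_v|<q$ on every edge. After shifting each component by a multiple of $q$, we may therefore assume $0\le w_v<nq$, and the Theorem applies.

Under the further hypothesis, consider a configuration of finite energy. The sum around a cycle of length at most $\ell$ is a multiple of $q$ with absolute value less than $q$, so it is zero. By linearity, all winding numbers vanish. □

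Some restriction of this kind is needed. With $q=3$ and priors proportional to $|x|$, unrestricted minimization of (9) contains the three-terminal cut problem, which is NP-hard [10].

## 4 Conclusion

For MRFs with convex priors and $q$-convex data terms, we have replaced Ishikawa's columns of height $k$ by columns of height $q$, and the minimum cut by a short sequence of sparse minimum-cost flow problems. For integer energies, this gives an exact method whose time is almost linear in $(n+m)q$ and polylogarithmic in the number of labels and the size of the values. It covers arbitrary data terms at one end and convex data terms at the other. It also handles periodic data terms on the integers, and cyclic labels with prescribed winding numbers.

The saving in the number of labels depends on structure in the data terms, since for arbitrary ones $q=k-1$. The period must be shared by all sites. For long periods with few non-convex residues, our bound is polynomial but not almost linear, and we do not know how far it can be reduced.
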